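# Selecting from an Arbitrary Family of Coins with Limited Rounds of Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

The most biased of $n$ coins can be found with the optimal number of tosses in $\log^* n$ rounds of adaptivity. We study whether so little adaptivity is enough for combinatorial selection in general. The learner is given an arbitrary family of subsets of the coins, possibly weighted, and must return a member whose average bias is within $\varepsilon$ of the best.

We give one algorithm that, for every family, succeeds with constant probability using the worst-case optimal $O(n/\varepsilon^2)$ tosses and $O(r^\star)$ rounds, where
$$r^\star=\min\Big\{\sqrt{\log n},\ \ \tfrac1\varepsilon\cdot\max\{1,\ \log^* n-\log^*(1/\varepsilon)\}\Big\}.$$
It accesses the family through $O(n\log n)$ calls per round to a linear optimization oracle. For large $n$ and $\varepsilon\le 1/20$, we prove that $\Omega(r^\star)$ rounds are necessary in the worst case over families, for all algorithms that make at most $\exp(n^{1/8})$ oracle calls. For these algorithms we determine the whole tradeoff between rounds and tosses, up to constant factors in each. We also prove that for some weighted families, $\Omega(\min\{1/\varepsilon,(\log n)^{1/3}\})$ rounds are necessary even if the family is known in full and computation is unlimited. Thus $\log^* n$ is the right order for arbitrary families at any fixed accuracy, but high accuracy requires a power of $\log n$.

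**Keywords:** Limited adaptivity, Combinatorial pure exploration, Multi-armed bandits, Most biased coins, Ranking from pairwise comparisons

## 1. Introduction

An active learner saves samples by letting earlier answers guide later questions, and pays for this by waiting. When questions are submitted in batches, the basic issue is how many batches are needed to obtain the full saving.

Agarwal, Agarwal, Assadi and Khanna (2017) settled this for finding the most biased of $n$ coins. At accuracy $\varepsilon$, one round requires $\Theta(n\log n/\varepsilon^2)$ tosses. The optimal $O(n/\varepsilon^2)$ is reached in $\Theta(\log^* n)$ rounds, however small $\varepsilon$ is. They also treated the top $k$ coins, and proposed understanding the passage from passive to active learning for other classes of problems.

Selection problems usually come with constraints. The selected coins may have to form a matching, a path, or a committee that meets quotas. We consider all such problems at once. An instance consists of a family $\mathcal X$ of nonnegative weight vectors of total weight at most one, and an unknown bias vector $p$. The goal is to maximize $\langle x,p\rangle$ over $x\in\mathcal X$, up to an additive $\varepsilon$. Elimination by estimated bias does not apply here, because a poor coin may be indispensable and an excellent one may be unusable.

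We present an algorithm, PENALIZE-AND-TOSS, that never eliminates a coin. In each round it performs:

1. A *penalty* step, which finds the statistically plausible pattern of estimation errors that would lower the optimum the most.
2. An *allocation* step, which spends the budget of the next round on the coins in that pattern, at a rate exponential in their squared penalties.

If the optimal solution escapes the penalty, the round produces a near-optimal solution. Otherwise its coins are tossed more. Each coin can absorb only a limited total penalty, so the optimal solution escapes on average.

For algorithms that access the family through an optimization oracle, we show that this rule is optimal for every number of rounds $r$. At constant confidence, the worst-case number of tosses is of order
$$\frac{n}{\varepsilon^2}+\frac{n\log n}{(\varepsilon r)^2}\quad\text{for } r\lesssim 1/\varepsilon,\qquad\qquad \frac{n}{\varepsilon^2}+n\cdot\operatorname{ilog}^{(\Theta(\varepsilon r))}(n)\quad\text{for } r\gtrsim 1/\varepsilon ,$$
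where $\operatorname{ilog}^{(\ell)}$ is the $\ell$-times iterated logarithm. When selecting a single coin, every extra round replaces the overhead by its logarithm. For general families the overhead first falls only quadratically, and each later logarithm costs $\Theta(1/\varepsilon)$ rounds.

Oracle access is not the only source of this difficulty. We construct a weighted family, fully known to the learner, on which $r\lesssim1/\varepsilon$ rounds require $\Omega(n\log n/(\varepsilon^2r^3))$ tosses. This is a factor $r$ below our upper bound, and we leave that gap open for unrestricted algorithms.

**Table 1:** Worst-case bounds at constant confidence.

| Family | Source | Tosses | Rounds |
|---|---|---|---|
| Single coins | Even-Dar et al. (2006) | $O(n/\varepsilon^2)$ | $O(\log n)$ |
| Single coins | Agarwal et al. (2017) | $O(n/\varepsilon^2)$ | $\Theta(\log^* n)$ |
| Any | Uniform sampling | $O(n\log n/\varepsilon^2)$ | $1$ |
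| Any family of $m$-sets | Implied by Audibert et al. (2014) | $O(n/\varepsilon^2)$ | $O(n/(m\varepsilon^2))$ |
| Any | **This paper** | $O(n/\varepsilon^2)$ | $O(r^\star)$, tight under oracle access |

### 1.1. Related Work

The closest work is that of Agarwal et al. (2017). From it we take two ideas: that the precision spent on a coin should grow exponentially from one stage to the next, and that few tosses cannot trap a heavy coin in a small set. Goyal and Saks (2010) had earlier proved a $\log^* n$ round lower bound for computing OR with noisy queries. Jin et al. (2019) refined the round bounds for top-$k$ selection. Peng and Yang (2026) obtained iterated-logarithm tradeoffs in a sparse product model. Each of these results concerns a specific structure. Tao et al. (2019) proved round lower bounds for *instance-wise* guarantees, whereas ours apply already to worst-case guarantees.

Combinatorial pure exploration with an optimization oracle was introduced by Chen et al. (2014). The average-bias criterion was studied for top-$k$ selection by Zhou et al. (2014) and for matroids by Chen et al. (2016). For any family of $m$-sets, the semi-bandit regret bound of Audibert et al. (2014) yields $O(n/\varepsilon^2)$ tosses, but it adapts after every $m$ tosses. Methods based on experimental design (Katz-Samuels et al., 2020) use few rounds but pay a squared Gaussian width, which costs a factor $\log n$ in the worst case. Maiti et al. (2026) compare non-adaptive and adaptive algorithms for linear bandits.

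Choosing samples by solving a game is familiar in pure exploration (Degenne et al., 2019), and we solve our game by the no-regret method of Freund and Schapire (1999). The layered family in our oracle lower bound is in the tradition of Karp et al. (1988) and Balkanski and Singer (2018). One difference is that here the oracle calls may be fully sequential, and only the tosses are batched.

### 1.2. Notation

Logarithms are natural. Let $\operatorname{ilog}^{(0)}(a)=a$ and $\operatorname{ilog}^{(\ell)}(a)=\max\{1,\log \operatorname{ilog}^{(\ell-1)}(a)\}$. Let $\log^* a$ be the least $\ell$ with $\operatorname{ilog}^{(\ell)}(a)\le1$. We write $\mathbf 1_S$ for the indicator vector of $S$. Each coin has an infinite *tape* of independent outcomes, and tossing the coin reads the next entry.

## 2. Finding the Best Member of a Family

There are $n\ge3$ coins with unknown biases $p\in[0,1]^n$. A *family* is a finite nonempty set $\mathcal X\subseteq\{x\in\mathbb R^n_{\ge0}:\sum_i x_i\le1\}$. It is a *set family* if its members are vectors $\mathbf 1_S/m$ for sets $S$ of a common size $m$. Let $\mathrm{OPT}=\max_{x\in\mathcal X}\langle x,p\rangle$. The *regret* of $x$ is $\mathrm{OPT}-\langle x,p\rangle$, and $x$ is *$\varepsilon$-optimal* if its regret is at most $\varepsilon$.

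An $r$-round algorithm submits $r$ batches of tosses, each chosen from the outcomes of the earlier batches. Our bounds on the number of tosses refer to the maximum over executions.

The *oracle* of $\mathcal X$ takes $u\in\mathbb R^n$ and returns a maximizer of $\langle x,u\rangle$ over $\mathcal X$, breaking ties lexicographically. Oracle calls do not consume rounds. An algorithm is *oracle-bounded* if it accesses $\mathcal X$ only through the oracle and makes at most $\exp(n^{1/8})$ calls.

### 2.1. A Limited-Adaptivity Algorithm for Every Family

**Theorem 1.** *Let $\varepsilon,\delta\in(0,1/2)$ and $r\ge1$. There is an $r$-round algorithm that, for every family, returns an $\varepsilon$-optimal member with probability at least $1-\delta$, makes $O(n\log n)$ oracle calls per round, and uses*

*(a) $O\big(\frac{n}{\varepsilon^2}\big(\log\frac1\delta+\frac{\log n}{r^2}\big)\big)$ tosses;*

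*(b) $O\big(\frac{n}{\varepsilon^2}\log\frac1\delta+n\cdot\operatorname{ilog}^{(\ell)}(n)\big)$ tosses, if $r\ge37\ell/\varepsilon$ for an integer $\ell\ge1$.*

**Corollary 2.** *For every family, $O(\frac n{\varepsilon^2}\log\frac1\delta)$ tosses in $O(r^\star)$ rounds suffice. In particular, $O(\log^* n)$ rounds suffice for fixed $\varepsilon$.*

**Proof.** Apply (a) with $r=\lceil\sqrt{\log n}\rceil$, or (b) with $\ell=\max\{1,\log^*n-\log^*(1/\varepsilon)+1\}$. For this $\ell$ we have $\operatorname{ilog}^{(\ell)}(n)\le1/\varepsilon$. ∎

#### 2.1.1. Algorithm

For $r=1$, estimate every bias to within $\varepsilon/2$ and call the oracle once. For $r\ge2$, let $T=r-1$ and $\sigma=\varepsilon/18$, and set
$$t_0=\Big\lceil\log\frac9\delta+\frac{16\log(2n)}{T^2}\Big\rceil\ \text{ in case (a)},\qquad t_0=\Big\lceil\log\frac9\delta+\sigma^2\operatorname{ilog}^{(\ell)}(n)\Big\rceil\ \text{ in case (b)}.$$
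When both cases apply, use the smaller value. In case (b) we have $T\ge2\ell/\sigma$.

> **Algorithm 1: PENALIZE-AND-TOSS**
>
> Give every coin the *credit* $a_i=t_0$. For $j=1,\dots,T$:
>
> 1. Let $t_i=\lfloor a_i\rfloor$. Bring the total number of tosses of coin $i$ up to $\lceil t_i/\sigma^2\rceil$. Let $\hat p_i$ be its fraction of heads.
> 2. Define the set of plausible penalties
> $$U=\Big\{z\in[1,1/\sigma]^n:\ \sum_i\big(e^{t_iz_i^2}-e^{t_i}\big)\le n\Big\}.$$
> 3. Find $z^j\in U$ and a list of $M=\lceil n\log(n+1)\rceil$ members of $\mathcal X$, with average $x^j$, such that
> $$\min_{z\in U}\langle x^j,\hat p-\sigma z\rangle\ \ge\ \max_{x\in\mathcal X}\langle x,\hat p-\sigma z^j\rangle-\sigma.\tag{1}$$
> 4. Increase each $a_i$ by $\big(e^{t_i(z^j_i)^2}-e^{t_i}\big)/T$.
>
> In the last round, draw $q=\lceil\log_2(3/\delta)\rceil$ independent uniform entries from the concatenation of the $T$ lists. Toss every coin $\lceil\log(6q/\delta)/(2\sigma^2)\rceil$ more times. Return the drawn member with the best empirical value on these new tosses.

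#### 2.1.2. Analysis

Each execution of Step 4 adds at most $n/T$ to the total credit. The first $T$ rounds therefore use at most $n+n(t_0+1)/\sigma^2$ tosses. The last round uses $O(n\log(1/\delta)/\varepsilon^2)$. This gives both query bounds. It remains to implement Step 3 and prove correctness.

**Claim 1.** *Step 3 can be carried out with $M$ oracle calls.*

**Proof.** The set $U$ is nonempty, compact and convex. For $z\in U$ we have $e^{t_iz_i^2}\le(n+1)e^{t_i}$, so $(z_i-1)^2\le z_i^2-1\le\log(n+1)$. Hence $U$ has Euclidean diameter at most $\sqrt M$.

Run online projected gradient ascent on $U$ for $M$ steps. At the iterate $z_{(m)}$, let $x_{(m)}$ be the oracle's answer to $\hat p-\sigma z_{(m)}$, and use the gain function $z\mapsto\langle x_{(m)},z\rangle$. With gradients of norm at most one, the regret of this method is at most the diameter times $\sqrt M$ (Zinkevich, 2003), which here is at most $M$. So for all $z\in U$ and $x\in\mathcal X$,
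$$\frac1M\sum_m\langle x_{(m)},\hat p-\sigma z\rangle\ \ge\ \frac1M\sum_m\langle x_{(m)},\hat p-\sigma z_{(m)}\rangle-\sigma\ \ge\ \frac1M\sum_m\langle x,\hat p-\sigma z_{(m)}\rangle-\sigma .$$
Take the list $(x_{(m)})$, and let $z^j$ be the average of the $z_{(m)}$. ∎

Fix an optimal member $x^*$.

**Claim 2.** *With probability at least $1-\delta/3$, the following hold in every round $j\le T$:*

*(i) the vector $z^\circ$ with $z_i^\circ=\max\{1,(\hat p_i-p_i)/\sigma\}$ lies in $U$;*

*(ii) $\langle x^*,\hat p\rangle\ge\mathrm{OPT}-2\sigma$.*

**Proof.** For an integer $t\ge t_0$, let $\hat p_{i,t}$ be the mean of the first $\lceil t/\sigma^2\rceil$ entries of tape $i$. Let $E_{i,t}=(\hat p_{i,t}-p_i)/\sigma$. By Hoeffding's inequality, each of the events $E_{i,t}>z$ and $E_{i,t}<-z$ has probability at most $e^{-2tz^2}$. Hence
$$\mathbb E\big[e^{t\max\{1,E_{i,t}\}^2}-e^t\big]\le\int_{e^t}^\infty v^{-2}\,dv=e^{-t},\qquad \mathbb E\big[(-E_{i,t}-1)_+\big]\le\int_1^\infty e^{-2tz}\,dz\le \tfrac12e^{-2t}.$$

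The sum of the first quantity over all $i$ and all $t\ge t_0$ has mean at most $2ne^{-t_0}$. It therefore exceeds $n$ with probability at most $2e^{-t_0}$. If it does not, then (i) holds whichever values $t_i$ the algorithm chooses, since also $z_i^\circ\le1/\sigma$.

Similarly, $\sum_ix_i^*\sum_{t\ge t_0}(-E_{i,t}-1)_+$ exceeds $1$ with probability at most $e^{-t_0}$. If it does not, then (ii) holds. Finally, $3e^{-t_0}\le\delta/3$. ∎

The next lemma is the core of the analysis. It is deterministic and does not involve the family.

**Lemma 3.** *For every coin $i$, $\ \sum_{j=1}^Tz_i^j\le5T$.*

**Proof.** We drop the index $i$. Rounds with $z<2$ contribute at most $2T$.

Consider a round with $z\ge2$. Let $a$ be the credit at its start, let $d$ be the increase in credit, and put $y=tz^2$. Since $1\le t\le a\le2t$ and $e^t\le e^y/2$, we have
$$y\ge2a,\qquad y\ge2z,\qquad d\ge\frac{e^y}{2T},\qquad y\le\log(2n).\tag{2}$$
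The last inequality comes from the constraint defining $U$. Call the round a *jump* if $y>2\log(2T)$.

*Non-jumps with $d\le1$.* By (2), $y\ge a+z$. So the quantity $e^{-a}$ falls by at least
$$e^{-a}\cdot\frac d2\ \ge\ \frac{e^z}{4T}\ \ge\ \frac{3z}{4T}.$$
It starts at no more than $1/e$ and never increases. These rounds contribute at most $4T/(3e)\le T/2$.

*Non-jumps with $d>1$.* Each starts with $1\le a\le\log(2T)$ and raises $a$ by more than one, so there are at most $\log(2T)$ of them. Each has $z\le\sqrt{2\log(2T)}$. Since $(\log v)^{3/2}\le v/2$ for $v\ge1$, they contribute at most $3T/2$.

*Jumps.* We show that these contribute at most $T$. In a jump, (2) gives
$$d\ge e^{y/2}\ge\max\{2T,e^a\}.$$

In case (a), every jump at least triples the credit and has $z^2=y/t\le2\log(2n)/a$. Summing a geometric series, the jumps contribute at most $4\sqrt{\log(2n)/t_0}\le T$.

In case (b), let $\Lambda=\operatorname{ilog}^{(\ell)}(n)$. After the first jump, the credit is at least $\max\{2T,t_0\}$. This is at least $5$, and at least $(T^2t_0)^{1/3}\ge\Lambda^{1/3}$. Since $e^a\ge a^3$ for $a\ge5$, the credit is at least $\Lambda$ after two jumps. It is then at least $\log n$ after $\ell+1$ jumps. A further jump would need $2\log n\le y\le\log(2n)$, which is false. So there are at most $2\ell$ jumps, each with $z\le1/\sigma$, and they contribute at most $2\ell/\sigma\le T$. ∎

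**Proof of Theorem 1.** Assume the event of Claim 2. We have $p\ge\hat p-\sigma z^\circ$ coordinatewise. By (i), (1) and (ii), in this order,
$$\langle x^j,p\rangle\ \ge\ \min_{z\in U}\langle x^j,\hat p-\sigma z\rangle\ \ge\ \langle x^*,\hat p-\sigma z^j\rangle-\sigma\ \ge\ \mathrm{OPT}-3\sigma-\sigma\langle x^*,z^j\rangle .$$
Average over $j$, using Lemma 3 and $\sum_ix_i^*\le1$. A uniform entry of the concatenated lists then has expected regret at most $8\sigma$.

Regret is nonnegative, so each draw has regret at most $16\sigma$ with probability at least $1/2$. All $q$ draws miss this bound with probability at most $\delta/3$. By Hoeffding's inequality, the last round estimates the values of all $q$ draws to within $\sigma$, except with probability $\delta/3$. The output thus has regret at most $18\sigma=\varepsilon$ with probability at least $1-\delta$. ∎

### 2.2. Lower Bounds

Throughout this section, $n$ exceeds an absolute constant. An algorithm *succeeds* if it returns an $\varepsilon$-optimal member with probability at least $3/4$ for every bias vector. We use the following classical bound.

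**Fact 1** (Mannor and Tsitsiklis, 2004). *For $\varepsilon\le1/20$, succeeding on the family of single coins takes $\Omega(n/\varepsilon^2)$ tosses, with any number of rounds.*

Their theorem assumes accuracy below $1/8$ and a smaller constant error probability. The version above follows by repeating an algorithm $O(1)$ times and comparing the outputs.

**Theorem 4.** *Let $R,\ell\ge1$ be integers and $\varepsilon\le1/(20R)$. An oracle-bounded algorithm that succeeds on all set families in fewer than $R\ell$ rounds uses $\Omega\big(n\cdot\operatorname{ilog}^{(\ell)}(n)/(R\varepsilon)^2\big)$ tosses.*

**Corollary 5.** *Let $\varepsilon\le1/20$. Let $Q_r$ be the least number of tosses with which an oracle-bounded $r$-round algorithm succeeds on all families.*

*(a) If $r\le1/(40\varepsilon)$, then $Q_r=\Theta\big(\frac n{\varepsilon^2}\big(1+\frac{\log n}{r^2}\big)\big)$.*

*(b) Otherwise, with $\ell_1=\lfloor40\varepsilon r\rfloor+1$ and $\ell_2=\max\{1,\lfloor\varepsilon r/37\rfloor\}$,*
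$$\Omega\Big(\frac n{\varepsilon^2}+n\operatorname{ilog}^{(\ell_1)}(n)\Big)\ \le\ Q_r\ \le\ O\Big(\frac n{\varepsilon^2}+n\operatorname{ilog}^{(\ell_2)}(n)\Big).$$

*(c) For every constant $A$, $\ Q_r\le An/\varepsilon^2$ implies $r=\Omega_A(r^\star)$.*

**Proof.** The upper bounds are Theorem 1. That algorithm never needs more than $\lceil\sqrt{\log n}\rceil$ rounds, so it can be taken to be oracle-bounded. The lower bounds follow from Fact 1 and Theorem 4, with $(R,\ell)=(r+1,1)$ in (a) and $(R,\ell)=(\lfloor1/(20\varepsilon)\rfloor,\ell_1)$ in (b).

For (c), Theorem 4 gives $r\ge R\ell$ whenever $R\le1/(20\varepsilon)$ and $\operatorname{ilog}^{(\ell)}(n)>A'R^2$, where $A'=O(A)$. Taking $\ell=1$ yields $r=\Omega_A(\min\{1/\varepsilon,\sqrt{\log n}\})$. This suffices when $d=\log^*n-\log^*(1/\varepsilon)$ is at most a constant depending on $A$. For larger $d$, take $R=\lfloor1/(20\varepsilon)\rfloor$ and $\ell=d-O_A(1)$. This choice is allowed because $\log^*(A'/\varepsilon^2)\le\log^*(1/\varepsilon)+O_A(1)$. ∎

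Our second lower bound places no restriction on how the algorithm uses the family. It is proved in Appendix A.

**Theorem 6.** *Let $r\ge1$ and $\varepsilon\le1/(80(r+1))$. There is a weighted family $\mathcal X$ on which every successful $r$-round algorithm uses $\Omega\big(n\log n/(\varepsilon^2r^3)\big)$ tosses, even if it knows $\mathcal X$ and has unlimited computation.*

Hence any algorithm with $O(n/\varepsilon^2)$ tosses needs $\Omega(\min\{1/\varepsilon,(\log n)^{1/3}\})$ rounds on some family. By Theorem 1(b), the answer for unrestricted algorithms is $\Theta(1/\varepsilon)$ whenever $(\log n)^{-1/3}\le\varepsilon\le1/\operatorname{ilog}^{(\ell)}(n)$ for a fixed $\ell$.

#### 2.2.1. Proof of Theorem 4

Call a coin *light* if its bias is $1/2$, and *heavy* if its bias is $1/2+\Delta$, where $\Delta\le1/4$. Let $L_i(u)$ be the heavy-to-light likelihood ratio of the first $u$ entries of tape $i$. It is a product of factors $1\pm2\Delta$, and it is a martingale when coin $i$ is light.

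We first show that it is exponentially unlikely to trap many rarely tossed heavy coins in a small set.

**Lemma 7.** *Consider a $k\times D$ array of coins. In each row, independently, one uniformly random coin is heavy and the rest are light. Let $\kappa\in(0,1]$ and $s\ge0$. A procedure makes a bounded number of adaptive tosses and then names a set $H$ with*
$$|H|\le h:=\kappa^3kD\,e^{-4\Delta^2s}/220 .$$
*The probability that $H$ contains at least $\kappa k$ heavy coins of the array, each tossed at most $s$ times, is at most $e^{-\kappa k}$.*

**Proof.** Fix a set $B$ of $b=\lceil\kappa k\rceil$ rows, and condition on the heavy coins of the other rows. Let $\mathbb E_0$ refer to the experiment in which all coins in the rows of $B$ are light. Put $M_i=\max_{u\le s}L_i(u)$. By Doob's inequality, $\mathbb E_0M_i^2\le4(1+4\Delta^2)^s\le4e^{4\Delta^2s}$.

Consider the event that the heavy coin of every row in $B$ is in $H$ and was tossed at most $s$ times. By a change of measure and Cauchy–Schwarz, its probability is at most
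$$\mathbb E_0\prod_{\beta\in B}\frac1D\sum_{i\in H\cap\beta}M_i\ \le\ \mathbb E_0\prod_{\beta\in B}\Big(\frac{|H\cap\beta|}D\Big)^{1/2}\Big(\frac1D\sum_{i\in\beta}M_i^2\Big)^{1/2}.$$
By the AM–GM inequality, the first factors multiply to at most $(h/(bD))^{b/2}$. The second factors are independent, and each has mean at most $2e^{2\Delta^2s}$. The probability is therefore at most $(\kappa/\sqrt{55})^b$.

There are at most $(e/\kappa)^b$ choices of $B$, and $\sqrt{55}>e^2$. A union bound finishes the proof. ∎

Let $\Lambda=\operatorname{ilog}^{(\ell)}(n)$. If $\Lambda<200R^2$, Theorem 4 follows from Fact 1. So assume $\Lambda\ge200R^2$, which implies $R\le\sqrt{\log n}$ and $\ell\le\log^*n$. Set
$$\Delta=4R\varepsilon,\qquad k=\lceil n^{1/4}\rceil,\qquad D=\lfloor n/(4Rk)\rfloor .$$
Then $kD\ge n/(8R)$.

> **Hard distribution.**
>
> - Choose disjoint $k\times D$ arrays of coins $Z_1,\dots,Z_R$ uniformly at random.
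> - Make one uniformly random coin in each row heavy. Let $C_j$ be the set of heavy coins of $Z_j$, and let $C=\bigcup_jC_j$.
> - Make a uniformly random set of $\lfloor n/2\rfloor-Rk$ coins outside the arrays heavy. All other coins are light.
> - The set family is $\mathcal F=\{C\}\cup\mathcal F_1\cup\dots\cup\mathcal F_R$, where
> $$\mathcal G_j=\{S:\ |S|=Rk,\ \ S\supseteq C_1\cup\dots\cup C_{j-1},\ \ |S\cap Z_j|\ge k\},$$
> $$\mathcal F_j=\{S\in\mathcal G_j:\ |S\cap C_j|\le k/2\}.$$

All coins of $C$ are heavy. Every other member has at least $k/2$ light coins, and so has regret at least $\Delta/(2R)=2\varepsilon$. The algorithm must therefore return $C$.

The idea is that the oracle discloses $Z_j$ only once much of $C_{j-1}$ has been found. Until then, $C_j$ is hidden among about $n/2$ heavy coins. After that, finding it takes $\ell$ further rounds.

**A modified execution.** Suppose the algorithm uses $R\ell-1$ rounds, some possibly empty, and at most $Q=n\Lambda/(640\Delta^2)$ tosses. Let *time $u$* be the period after round $u$ in which the algorithm calls the oracle and chooses its next batch or its output. Here $0\le u\le R\ell-1$. *Epoch $j$* consists of the times $(j-1)\ell,\dots,j\ell-1$.

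In the modified execution, oracle calls in epoch $j$ are answered using the family
$$\mathcal F^{(j)}=\mathcal F_1\cup\dots\cup\mathcal F_{j-1}\cup\mathcal G_j .$$
We halt the algorithm if it attempts to exceed its limits on tosses or calls.

The family $\mathcal F^{(j)}$ contains $\mathcal F$, and it depends only on $Z_1,\dots,Z_j$ and $C_1,\dots,C_{j-1}$. If an answer $S$ in epoch $j$ has $|S\cap C_j|\le k/2$, then $S\in\mathcal F$, so $S$ is also the true oracle's answer. It therefore suffices to show that, with probability $1-o(1)$, every answer in every epoch $j$ has this property and the output is not $C$.

Condition on the arrays and on all biases outside $Z_j$. Up to the end of epoch $j$, the modified execution depends on $C_j$ only through tosses. Hence Lemma 7 applies to $Z_j$ and to any sufficiently small set named by then.

Define
$$y_0=\Lambda/10,\qquad y_{g+1}=e^{5y_g},\qquad s_g=y_g/\Delta^2,\qquad \kappa_g=2^{-g-3}.$$
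Then $y_g\ge8^gy_0$ and $y_0\ge20R^2$. Since $\sqrt v\le v/10$ for $v\ge100$, induction also gives $y_g\le\operatorname{ilog}^{(\ell-g)}(n)/10$. In particular, $y_{\ell-1}\le(\log n)/10$.

**Claim 3.** *With probability $1-o(1)$, for all $j\le R$ and $0\le g<\ell$, fewer than $(\kappa_0+\dots+\kappa_g)k$ coins of $C_j$ are tossed more than $s_g$ times in the first $(j-1)\ell+g$ rounds.*

**Proof.** *Base case.* Condition on the biases, the tapes, $Z_1,\dots,Z_{j-1}$ and the algorithm's randomness. This determines the first $(j-1)\ell$ rounds. In these rounds, at most $Q/s_0=n/64$ coins are tossed more than $s_0$ times.

By symmetry, $C_j$ is a uniform $k$-subset of the heavy coins outside the earlier arrays, and there are at least $n/4$ such coins. The expected number of frequently tossed coins in $C_j$ is thus at most $k/16$. By Hoeffding's inequality for sampling without replacement, this number reaches $\kappa_0k=k/8$ with probability at most $e^{-k/128}$.

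*Induction step.* Let $g\le\ell-2$. Let $H$ be the set of coins tossed more than $s_{g+1}$ times in the first $(j-1)\ell+g+1$ rounds. This set is determined at time $(j-1)\ell+g$, before the outcomes of the last of these rounds are seen. Moreover,
$$|H|\le\frac Q{s_{g+1}}=\frac{ny_0e^{-5y_g}}{64}\le\frac{\kappa_{g+1}^3kD\,e^{-4y_g}}{220}.$$
The last inequality holds because $kD\ge n/(8R)$ and $e^{y_g}\ge2^{17}y_g^2\ge2^{17}\cdot 8^gRy_0$.

By Lemma 7, except with probability $e^{-\kappa_{g+1}k}$, fewer than $\kappa_{g+1}k$ coins of $C_j$ pass from at most $s_g$ tosses to more than $s_{g+1}$ in this round.

Since $\ell\le\log^*n$, all the failure probabilities sum to $o(1)$. ∎

Now let $S$ be an oracle answer in epoch $j$. We have $|S|=Rk$, while $e^{-4\Delta^2s_{\ell-1}}\ge n^{-2/5}$ and $D=\Omega(n^{3/4}/R)$. So Lemma 7 applies with $H=S$, $\kappa=1/4$ and $s=s_{\ell-1}$. Except with probability $e^{-k/4}$, the set $S$ contains fewer than $k/4$ coins of $C_j$ that were tossed at most $s_{\ell-1}$ times. On the event of Claim 3, fewer than $k/4$ coins of $C_j$ were tossed more often. Together these give $|S\cap C_j|<k/2$.

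The same argument applies to the output, which is produced in epoch $R$. (An output whose size is not $Rk$ is wrong in any case.) A union bound over the epochs, the at most $\exp(n^{1/8})$ calls and the output shows that the algorithm fails with probability $1-o(1)$. A successful algorithm therefore needs more than $Q=\Omega(n\Lambda/(R\varepsilon)^2)$ tosses. ∎

## 3. Constrained Ranking from Pairwise Comparisons

Let item $i$ beat item $j$ with unknown probability $P_{ij}=1-P_{ji}$. We make no other assumption on $P$. The Borda score of item $i$ is $\tau_i=\frac1{n-1}\sum_{j\ne i}P_{ij}$. Given a family $\mathcal X$, we wish to maximize $\langle x,\tau\rangle$ to within $\varepsilon$. Set families describe committees under arbitrary constraints. Weighted families describe constrained rankings in which each position has its own weight.

The reductions of Agarwal et al. (2017) transfer our results to this problem.

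**Corollary 8.** *Theorem 1 holds for Borda scores, with comparisons in place of tosses. Theorems 4 and 6 hold for Borda scores with $(\lfloor n/2\rfloor,2\varepsilon)$ in place of $(n,\varepsilon)$.*

**Proof.** Comparing $i$ with a uniformly random other item is a toss of a coin with bias $\tau_i$. This gives the upper bounds.

For the lower bounds, create one item for each of $\lfloor n/2\rfloor$ coins, and let the remaining items be dummies. Coin item $i$ beats each dummy with probability $p_i$, and all other comparisons are fair. Each comparison can be simulated with at most one toss. The score $\tau_i$ is the same affine function of $p_i$ for every coin item, with slope at least $1/2$. Members of our hard families have total weight one, and we give no weight to dummies. So a member that is $\varepsilon$-optimal for the scores is $2\varepsilon$-optimal for the coins. ∎

## 4. Conclusion

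At fixed accuracy, every combinatorial selection problem over $n$ coins can be solved with $O(n)$ tosses in $O(\log^*n)$ rounds. As the accuracy increases, general families separate from single coins. For oracle-bounded algorithms, the number of rounds grows about linearly in $1/\varepsilon$ and levels off at $\Theta(\sqrt{\log n})$.

Two questions remain for algorithms that can inspect the entire family. First, at high accuracy their round complexity lies between $(\log n)^{1/3}$ and $(\log n)^{1/2}$, and we do not know the exponent. Any exponent below $1/2$ would show that unrestricted access to the family can replace rounds of interaction. Second, Theorem 6 uses very unequal weights, and we do not know whether it holds for set families.

## Appendix A. The Lower Bound for Known Families

**Overview.** The family is now public, so the next array must be hidden by the coins themselves. We use pointer chasing (Nisan and Wigderson, 1993). The heavy coins of one array spell a codeword, and a hash of that codeword gives the location of the next array. Tosses reweight the candidate codewords by a product function. We choose the hash to stay nearly uniform under such reweightings, in the spirit of Chor and Goldreich (1988). Each codeword must have more entropy than the next address, so the arrays shrink geometrically. This causes the loss of a factor $r$ relative to Theorem 4.

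If $r>(\log n)^{1/3}$, Theorem 6 follows from Fact 1. Otherwise set
$$\Delta=20(r+1)\varepsilon,\qquad D=\lfloor n^{1/(20r)}\rfloor,\qquad k_j=D^{3(r-j)+1}\ \ (0\le j\le r),\qquad s=\frac{\log D}{200\Delta^2}.$$
For large $n$ we have $k_j\ge D\ge\log n$ and $k_jD\le n^{1/4}$.

Let $\mathcal Z_j$ be the set of $k_j\times D$ arrays of distinct coins. Then $|\mathcal Z_{j+1}|\le n^{k_j/D^2}\le2^{k_j}$. Greedy packing gives a code $\mathcal C_j\subseteq[D]^{k_j}$ with distance at least $k_j/10$ and size at least $2^{-k_j}D^{0.9k_j}$.

**Claim 4.** *Let $j<r$ and $k=k_j$. There is a map $f_j:\mathcal C_j\to\mathcal Z_{j+1}$ such that for all $Z\in\mathcal Z_{j+1}$ and all $w_1,\dots,w_k:[D]\to\mathbb R_{\ge0}$,*
$$\Big|\mathop{\mathbb E}_{c\in\mathcal C_j}\Big[\Big(\mathbf 1\{f_j(c)=Z\}-\frac1{|\mathcal Z_{j+1}|}\Big)\prod_bw_b(c[b])\Big]\Big|\ \le\ D^{-0.4k}\prod_b\max w_b .$$

**Proof.** By scaling, it suffices to bound the left side by $D^{-0.4k}$ for $[0,1]$-valued $w_b$. By multilinearity, we may take them to be $\{0,1\}$-valued. There are then at most $2^{Dk+k}$ choices of $(w,Z)$. By Hoeffding's inequality, a uniformly random map violates the bound for a given choice with probability at most
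$$2\exp(-2D^{-0.8k}|\mathcal C_j|)\le2\exp(-2^k).$$
Since $D\le k$, a union bound proves the claim. ∎

**The family.** Fix $Z_0\in\mathcal Z_0$. A sequence $c=(c_0,\dots,c_r)\in\prod_j\mathcal C_j$ determines the arrays $Z_{j+1}=f_j(c_j)$ and the sets $C_j=\{Z_j[b,c_j[b]]:b\in[k_j]\}$. Let $\mathcal X$ consist of all vectors
$$x(c)=\frac1{r+1}\sum_{j=0}^r\frac{\mathbf 1_{C_j}}{k_j}.$$

**The biases.** Draw $c^*$ uniformly, and from now on let $Z_j$ and $C_j$ be its arrays and sets. First make each coin heavy or light independently, with equal probability. We call this the *background*. Then, for $j=r,r-1,\dots,0$, overwrite the biases in $Z_j$, making $C_j$ heavy and the rest light.

The arrays $Z_1,\dots,Z_r$ are independent. By Claim 4 with $w\equiv1$, each is within total variation distance $2^{-D}$ of uniform. Each array has at most $n^{1/4}$ coins, so all arrays are disjoint with probability $1-o(1)$.

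When they are disjoint, $x(c^*)$ uses only heavy coins. If $c$ first differs from $c^*$ at stage $j$, then it has the same array $Z_j$ and selects at least $k_j/10$ light coins there. Its regret is at least $\Delta/(10(r+1))=2\varepsilon$. Success therefore requires identifying $c^*$.

Suppose an $r$-round algorithm makes at most $ns/80$ tosses. By averaging, we may take it to be deterministic. Let $G_j$ be the event that at most $k_j/10$ coins of $C_j$ are tossed more than $s$ times in the first $j$ rounds. The event $G_0$ is certain.

**A reference experiment.** Fix $j$ and write $k=k_j$. Condition on the background and on all $c_i^*$ with $i\ne j$. This fixes every array except $Z_{j+1}$.

Let $P_{c,Z}$ be the law of the transcript $\pi$ of the first $j$ rounds when $c_j^*=c$ and the array $Z$ is used in place of $Z_{j+1}$. Let $P_{\varnothing,Z}$ be the corresponding law when stage $j$ writes "light" on all of $Z_j$. For $j=r$, omit $Z$. Then
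$$P_{c,Z}(\pi)=P_{\varnothing,Z}(\pi)\prod_bw_b(c[b]).$$
Here $w_b(d)$ is the likelihood ratio of the tosses of coin $Z_j[b,d]$ in $\pi$. If that coin is overwritten by a stage $i<j$, we set $w_b(d)=1$ instead.

For $B\subseteq[k]$, define $w_b^B$ as follows. If $b\in B$, keep $w_b(d)$ for the coins tossed more than $s$ times. If $b\notin B$, keep it for the coins tossed at most $s$ times. Set all other values to zero. Then
$$\mathbf 1\{G_j\}\prod_bw_b(c[b])=\sum_{|B|\le k/10}\ \prod_bw_b^B(c[b]).\tag{3}$$
Define $\Gamma(\pi)=\sum_{|B|\le k/10}\prod_b\max w_b^B$.

**Claim 5.** *$\mathbb E_{\varnothing,Z}\,\Gamma\le4^kD^{0.3k}$.*

**Proof.** For a light coin, $\mathbb E\,L_i(1)^{10}\le\cosh(20\Delta)\le e^{200\Delta^2}$. With $M_i=\max_{u\le s}L_i(u)$, Doob's inequality gives $\mathbb E M_i^{10}\le(10/9)^{10}D$. Put $M_i=1$ for overwritten coins. The largest $M_i$ in a row then has mean at most $\frac{10}9(D\cdot D)^{1/10}\le2D^{0.2}$.

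Fix $B$. For $b\notin B$, bound $\max w_b^B$ by this row maximum. These maxima are independent, and they depend only on the tapes of their own rows. Condition on those tapes.

For $b\in B$, bound $\max w_b^B$ by $\sum_dw_b(d)$. The product of these sums expands into $D^{|B|}$ likelihood ratios of the transcript, each with conditional mean one.

The term for $B$ thus has mean at most $(2D^{0.2})^kD^{0.1k}$. There are at most $2^k$ sets $B$. ∎

**Claim 6.** *For $j<r$, $\ \Pr(G_j\text{ holds and }G_{j+1}\text{ fails})=o(1/r)$.*

**Proof.** The transcript $\pi$ determines the batch of round $j+1$. So, under our conditioning, the failure of $G_{j+1}$ is indicated by a function $g(\pi,Z)$. By (3), the probability in question is
$$\sum_{Z,\pi}g(\pi,Z)\,P_{\varnothing,Z}(\pi)\sum_{|B|\le k/10}\mathop{\mathbb E}_{c}\Big[\mathbf 1\{f_j(c)=Z\}\prod_bw_b^B(c[b])\Big].$$
Replace $\mathbf 1\{f_j(c)=Z\}$ by $1/|\mathcal Z_{j+1}|$. By Claims 4 and 5, the sum changes by at most
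$$2^k\cdot D^{-0.4k}\cdot4^kD^{0.3k}\le2^{-k}.$$
The new sum is the probability of the same event in an ideal experiment, where $Z_{j+1}$ is uniform and independent of $c^*$ and the background.

In the ideal experiment, condition on $c^*$ only. Let $V$ be the union of the other arrays. The array $Z_{j+1}$ meets $V$ with probability at most $rn^{-1/2}$. Suppose it does not.

All placements of $Z_{j+1}$ outside $V$ that are consistent with a given bias vector assign that vector the same probability. Also, the transcript is independent of the placement given the biases. Hence, given the biases and the transcript, $C_{j+1}$ is a uniform $k_{j+1}$-subset of the heavy coins outside $V$.

There are at least $n/4$ such coins, except with probability $e^{-\Omega(n)}$. At most $n/80$ coins are tossed more than $s$ times, which is at most a $1/20$ fraction of them. By Hoeffding's inequality, $G_{j+1}$ fails with probability at most $e^{-k_{j+1}/200}$. Since $k_j,k_{j+1}\ge\log n$, each error term is $o(1/r)$. ∎

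**Proof of Theorem 6.** By Claim 6, $G_r$ holds with probability $1-o(1)$. The algorithm's guess for $c_r^*$ is a function of the transcript of its $r$ rounds. Apply (3) and Claim 5 with $j=r$. The probability that the guess is correct and $G_r$ holds is at most
$$\frac{\mathbb E_\varnothing\Gamma}{|\mathcal C_r|}\le\big(8D^{-0.6}\big)^{k_r}=o(1).$$
A successful algorithm therefore needs more than $ns/80=\Omega\big(n\log n/(\varepsilon^2r^3)\big)$ tosses. ∎
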